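\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Bsub}{[\mathbf{B}^{-1}]_{\mathrm{sub}}}

\begin{document}

\title{Basis-Spline Assisted Coded Computing:\\ A Short Proof of the Stability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In B-spline assisted coded computing, a master recovers a function from the results of $N$ workers by natural cubic spline interpolation. The main theorem of Borah, Harshan and Lalitha bounds the infinity norm of the map from these results to the B-spline coefficients by $C_1(N+2)\rho$, where $\rho$ is the ratio of the largest to the smallest knot spacing. We give a short proof of the stronger bound $1+4\rho$, for any $N\ge3$ distinct evaluation points. The proof selects the coefficient farthest from its data value, relative to the local spacing, and examines one equation of the interpolation system. It needs no auxiliary linear system, singular values, or stability theorem for the B-spline basis. The two error bounds originally deduced from the theorem are false as stated, because of the natural boundary conditions. We prove corrected versions. For $C^2$ functions and Chebyshev points, we also recover the claimed inverse-quadratic error decay on the interval spanned by the points of the responding workers.
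\end{abstract}

\section{Introduction}

Coded computing protects a distributed computation against \emph{stragglers}, the workers that do not respond in time. When the target function is not a polynomial, the master generally settles for an approximation built from the results that arrive. Berrut Approximated Coded Computing (BACC) \cite{bacc} uses rational interpolation for this purpose, and the framework of \cite{gcc} uses smoothing splines. Borah, Harshan and Lalitha \cite{bhl} introduced B-spline assisted coded computing (BSCC), in which the master solves a banded system, with matrix $\mathbf B$, for the coefficients of a natural cubic spline. Their analysis rests on \cite[Theorem 1]{bhl}, which states that
\begin{equation}\label{eq:source}
\|\Bsub\|_\infty\le C_1(N+2)\frac{h_{\max}}{h_{\min}}.
\end{equation}
Here $\Bsub$ maps the $N$ results to the coefficients, $h_{\max}$ and $h_{\min}$ are the extreme knot spacings, and $C_1$ depends only on the spline degree.

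The argument for \eqref{eq:source} in \cite{bhl} passes through the Frobenius norm, the least singular value of a restricted pseudo-inverse, the $L^2$ stability of the B-spline basis, and a bound on the energy of a spline by its samples. The last step does not hold uniformly in the knots (Example~\ref{ex:mesh}).

The shortest valid route that we know from earlier work combines classical tools in four steps. One derives a second linear system for the slopes at the knots. One bounds its solution by diagonal dominance, in the manner of \cite{an,sm}. One then bounds the spline between the knots. Finally, one returns to the coefficients through the knot-independent stability of the B-spline basis, or the dual functionals behind it \cite{deboor}. This already gives a bound of order $h_{\max}/h_{\min}$, so we do not claim that order as new. The detour arises because $\mathbf B$ itself need not be diagonally dominant.

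\subsection{Contributions}

We show that the detour can be omitted. If the distance from each coefficient to its data value is divided by the sum of the two adjacent knot spacings, a maximum principle applies directly to the rows of $\mathbf B$ (see Section~\ref{sec:bscc}). For all $N\ge3$, this single step shows that $\mathbf B$ is invertible and proves \eqref{eq:source} with $C_1=1$ (see Section~\ref{sec:bounds}). The whole proof is in Appendices~\ref{app:rows} and~\ref{app:main}.

The rest of the paper concerns the consequences drawn in \cite[Theorem 2 and Corollary 1]{bhl}. Those two statements fail for $g(z)=z^2$ (see Section~\ref{sec:examples}), so we prove corrected forms of them.

The device of examining an extremal component is classical \cite{an}. Bounds on spline interpolation through B-spline collocation matrices go back to \cite{marsden,bounding}, and \cite{vm} treats inverse norms of monotone and totally nonnegative matrices. Our contribution is the choice of weights and the resulting proof of the local inequality \eqref{eq:local}, which we have not found in the literature. The convergence orders in Corollary~\ref{cor:smooth} are classical; see \cite{sm,hm,jarre} for this theory and for sharper constants.

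\section{Preliminaries on B-Splines}

Fix $N\ge3$ and points $a=\alpha_0<\cdots<\alpha_{N-1}=b$. Set $\alpha_i=a$ for $i<0$ and $\alpha_i=b$ for $i>N-1$. The lengths of one, two and three consecutive intervals are denoted by
\begin{gather*}
h_i=\alpha_{i+1}-\alpha_i,\qquad w_i=h_{i-1}+h_i,\\
\ell_i=h_{i-1}+h_i+h_{i+1}.
\end{gather*}
In particular, $w_0=h_0$ and $w_{N-1}=h_{N-2}$. Let $h_{\max}$ and $h_{\min}$ be the largest and smallest of $h_0,\ldots,h_{N-2}$, and put $\rho=h_{\max}/h_{\min}$.

\begin{definition}
The clamped knot vector $\mathbf t$ has entries $t_j=\alpha_{j-3}$, $0\le j\le N+5$. The B-spline $B_{j,0}$ is the indicator function of $[t_j,t_{j+1})$, and for $p=1,2,3$,
\begin{equation}\label{eq:rec}
\begin{split}
B_{j,p}(z)={}&\frac{z-t_j}{t_{j+p}-t_j}B_{j,p-1}(z)\\
&+\frac{t_{j+p+1}-z}{t_{j+p+1}-t_{j+1}}B_{j+1,p-1}(z).
\end{split}
\end{equation}
Terms with a zero denominator are omitted, here and in \eqref{eq:der}. Values at $b$ are left limits.
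\end{definition}

\begin{definition}
The space $\mathcal S_{3,\mathbf t}$ is the span of $B_{0,3},\ldots,B_{N+1,3}$. Its subspace $\mathcal S^{\mathrm{nat}}_{3,\mathbf t}$ of natural splines is given by $s''(a)=s''(b)=0$.
\end{definition}

We use only the following textbook facts about B-splines \cite[Chapters IX and X]{deboor}. The space $\mathcal S_{3,\mathbf t}$ consists of the $C^2$ functions on $[a,b]$ that are cubic between consecutive knots. The functions $B_{j,p}$ are nonnegative, vanish outside $[t_j,t_{j+p+1}]$, and sum over $j$ to one on $[a,b]$. At $a$, only $B_{3-p,p}$ is nonzero, and the situation at $b$ is symmetric. Finally, for $p=2,3$,
\begin{equation}\label{eq:der}
\Big(\sum_j C_jB_{j,p}\Big)'=\sum_j p\,\frac{C_j-C_{j-1}}{t_{j+p}-t_j}\,B_{j,p-1}.
\end{equation}

\section{B-Spline Assisted Coded Computing}
\label{sec:bscc}

\subsection{Encoding and Computation}

In the scheme of \cite{bhl}, the master wants the values of a function $f$ on data blocks $\mathbf X_0,\ldots,\mathbf X_{K-1}$. It chooses an encoding function $u$ with $u(\beta_j)=\mathbf X_j$ and sends $u(\alpha_i)$ to worker $i$. That worker returns $f_i=g(\alpha_i)$, where $g=f\circ u$. The master interpolates these results and evaluates the interpolant at the points $\beta_j$.

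Interpolation acts entrywise, so we take $g$ to be real-valued. With $S\le N-3$ stragglers, everything below applies to the $N-S$ remaining points, with $[a,b]$ and the spacings computed from those points.

\subsection{Cubic B-Spline Reconstruction}

The interpolant is
\[
s=\sum_{i=-1}^{N}c_iB_{i+1,3}.
\]
We have shifted the index so that $c_i$, written $C_{i+1,3}$ in \cite{bhl}, multiplies the B-spline whose middle knot is $\alpha_i$. The conditions
\[
s''(a)=0,\quad s(\alpha_i)=f_i\ \ (0\le i\le N-1),\quad s''(b)=0,
\]
in this order, form the square system
\begin{equation}\label{eq:system}
\mathbf B\mathbf c=[\,0\ \ \mathbf f^{T}\ \ 0\,]^{T}.
\end{equation}
Its rows have the following standard explicit form.

\begin{proposition}\label{prop:rows}
Every solution of \eqref{eq:system} satisfies, for $1\le i\le N-2$,
\begin{equation}\label{eq:inner}
w_i(c_i-f_i)=h_i^2\,\frac{c_i-c_{i-1}}{\ell_{i-1}}+h_{i-1}^2\,\frac{c_i-c_{i+1}}{\ell_i}.
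\end{equation}
At the ends, it satisfies $c_{-1}=f_0$, $c_N=f_{N-1}$, and
\begin{equation}\label{eq:end}
\begin{aligned}
\frac{c_0-f_0}{w_0}&=\frac{c_1-c_0}{w_1},\\
\frac{c_{N-1}-f_{N-1}}{w_{N-1}}&=\frac{c_{N-2}-c_{N-1}}{w_{N-2}}.
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
The rows are computed in Appendix~\ref{app:rows}.
\end{proof}

\section{Stability and Error Bounds for BSCC}
\label{sec:bounds}

For vectors and for functions on $[a,b]$, $\|\cdot\|_\infty$ is the maximum norm. For matrices it is the induced norm. Deleting the first and last columns of $\mathbf B^{-1}$ gives $\Bsub$, the matrix of the map $\mathbf f\mapsto\mathbf c$.

\begin{theorem}\label{thm:main}
For any $N\ge3$ distinct evaluation points, $\mathbf B$ is invertible. Given $\mathbf f\in\mathbb R^N$, let
\[
L=\max_{0\le i\le N-2}\frac{|f_{i+1}-f_i|}{h_i}.
\]
Then the solution of \eqref{eq:system} satisfies
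\begin{equation}\label{eq:local}
|c_i-f_i|\le Lw_i,\qquad 0\le i\le N-1.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\|\Bsub\|_\infty\le1+4\frac{h_{\max}}{h_{\min}}\le(N+2)\frac{h_{\max}}{h_{\min}}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

We turn to the approximation error. Let $Tg$ be the spline $s$ obtained from $f_i=g(\alpha_i)$, and let $\|T\|$ be the norm of $T$ on $C[a,b]$. In \cite[Theorem 2]{bhl}, the error is compared with the distance from $g$ to all of $\mathcal S_{3,\mathbf t}$. However, $T$ reproduces only natural splines, so we measure the distance to that subspace.

\begin{theorem}\label{thm:error}
For $N\ge3$, we have $\|T\|\le1+4\rho$, and every $g\in C[a,b]$ satisfies
\[
\|g-Tg\|_\infty\le(2+4\rho)\inf_{\sigma\in\mathcal S^{\mathrm{nat}}_{3,\mathbf t}}\|g-\sigma\|_\infty.
\]
\end{theorem}
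\begin{proof}
This is deduced in Appendix~\ref{app:error}.
\end{proof}

For smooth functions, the local inequality \eqref{eq:local} gives bounds in which $\rho$ does not appear.

\begin{corollary}\label{cor:smooth}
Let $N\ge3$ and $h=h_{\max}$. For $g$ in $C^1[a,b]$, $C^2[a,b]$ and $C^4[a,b]$, respectively,
\begin{align}
\|g-Tg\|_\infty&\le4h\|g'\|_\infty,\label{eq:c1}\\
\|g-Tg\|_\infty&\le6h^2\|g''\|_\infty,\label{eq:c2}\\
\|g-Tg\|_\infty&\le\tfrac34h^4\|g^{(4)}\|_\infty+2hE,\label{eq:c4}
\end{align}
where $E=\max\{h_0|g''(a)|,\ h_{N-2}|g''(b)|\}$.
\end{corollary}
\begin{proof}
The three bounds are derived in Appendix~\ref{app:smooth}.
\end{proof}

In particular, the conclusion of \cite[Corollary 1]{bhl} holds under the added hypothesis $g''(a)=g''(b)=0$.

\subsection{Comparison with Earlier Error Bounds}

Take the Chebyshev points $\cos(i\pi/N)$, $0\le i\le N-1$, and remove any $S\le N-3$ of them. The cosine is $1$-Lipschitz, so the remaining points have $h_{\max}\le(S+1)\pi/N$. For $g\in C^2[-1,1]$, \eqref{eq:c2} gives
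\[
\|g-Tg\|_\infty\le6\pi^2\,\frac{(S+1)^2}{N^2}\,\|g''\|_\infty
\]
on the interval that they span. No endpoint condition on $g$ is needed. This implies the order $(S+1)^5/N^2$ claimed in \cite{bhl} for $C^4$ functions. The BACC bound quoted there from \cite[Theorem 9]{bacc} has order $(S+1)^3/N$. Thus the BSCC bound does decay faster in $N$, as \cite{bhl} concluded.

\section{Examples}
\label{sec:examples}

The first example shows that the dependence on $\rho$ in Theorem~\ref{thm:main} has the right order. It also locates the gap in the original proof.

\begin{example}\label{ex:mesh}
Fix $N\ge3$ and take the points $-\rho,0,1,\ldots,N-2$, with $\rho\ge1$. Let $s$ be the natural spline with $s(-\rho)=s(0)=0$ whose second derivative is $6$ at the knot $0$ and zero at all other knots. On $[-\rho,0]$,
\[
s(z)=z(z+\rho)(z+2\rho)/\rho.
\]
For $z\ge0$ we have $0\le s'(z)\le2\rho+3$, so $\|\mathbf f\|_\infty\le5N\rho$. Also $\|\mathbf c\|_\infty\ge|s(-\rho/2)|=3\rho^2/8$. Hence $\|\Bsub\|_\infty\ge3\rho/(40N)$, which is linear in $\rho$ for fixed $N$.

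For the same spline,
\[
\int_a^b s^2\,dz\ge\frac{8\rho^5}{105},\qquad h_{\max}\sum_i f_i^2\le25N^3\rho^3.
\]
The ratio of the two left-hand sides is unbounded as $\rho\to\infty$, and rescaling the interval does not change it. Therefore the inequality $\int s^2\le C_2h_{\max}\sum_i f_i^2$, used in \cite[Appendix C]{bhl}, cannot hold with $C_2$ depending only on the degree and $h_{\max}$.
\end{example}

The second example shows why the error bounds need correction.

\begin{example}
On any set of points, let $g(z)=z^2$. Then $g\in\mathcal S_{3,\mathbf t}$ and $g^{(4)}=0$, so the right-hand sides in \cite[Theorem 2 and Corollary 1]{bhl} both vanish. But $Tg\ne g$, since $(Tg)''(a)=0$ and $g''(a)=2$.
\end{example}

\section{Future Work}

The stability bound for BSCC follows from one weighted maximum principle for the system that the master solves. Our error bounds, like those stated in \cite{bhl}, cover only the interval spanned by the points of the responding workers. An encoding point outside that interval calls for a separate extrapolation estimate. It would also be useful to find equally simple weights for other boundary conditions, such as not-a-knot, and for splines of higher degree.

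\appendix

\subsection{Proof of Proposition \ref{prop:rows}}
\label{app:rows}

\begin{proof}
At an interior knot $\alpha_i$, only $B_{i,3}$, $B_{i+1,3}$ and $B_{i+2,3}$ can be nonzero. On the first or last interval of the support of a B-spline, only one term of \eqref{eq:rec} contributes at each level. Hence
\[
B_{i,3}(\alpha_i)=\frac{h_i^2}{w_i\ell_{i-1}},\qquad
B_{i+2,3}(\alpha_i)=\frac{h_{i-1}^2}{w_i\ell_i}.
\]
The three values sum to one, so $s(\alpha_i)=f_i$ is \eqref{eq:inner}. At the left end, $f_0=s(a)=c_{-1}$, and applying \eqref{eq:der} twice gives
\[
0=s''(a)=\frac6{h_0}\Big(\frac{c_1-c_0}{w_1}-\frac{c_0-c_{-1}}{w_0}\Big).
\]
The right end is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Let $\mathbf c$ be any solution of \eqref{eq:system}, and put
\[
U=\max_{0\le i\le N-1}\frac{|c_i-f_i|}{w_i}.
\]
Suppose that $U>L$. After negating $\mathbf c$ and $\mathbf f$ if necessary, $c_k-f_k=Uw_k$ for some $k$.

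If $k=0$, then \eqref{eq:end} and $w_0=h_0$ give the contradiction
\[
Uw_1=c_1-c_0\le Uw_1+Lh_0-Uh_0<Uw_1.
\]
The case $k=N-1$ is symmetric.

Otherwise, write $x=h_{k-1}$ and $y=h_k$. Passing from $c_k$ to $c_{k-1}$ through $f_k$ and $f_{k-1}$, we get
\[
c_k-c_{k-1}<U(w_k+x+w_{k-1})=U(\ell_{k-1}+2x).
\]
Since $\ell_{k-1}\ge x+y$, this inequality and its mirror image give
\[
\frac{c_k-c_{k-1}}{\ell_{k-1}}<U\,\frac{3x+y}{x+y},\qquad
\frac{c_k-c_{k+1}}{\ell_k}<U\,\frac{x+3y}{x+y}.
\]
Substituting into \eqref{eq:inner} yields
\[
U(x+y)^2<U\,\frac{y^2(3x+y)+x^2(x+3y)}{x+y}.
\]
The numerator is $(x+y)^3$, so this is again a contradiction. Hence $U\le L$, which is \eqref{eq:local}.

Now $L\le2\|\mathbf f\|_\infty/h_{\min}$ and $w_i\le2h_{\max}$, while $c_{-1}=f_0$ and $c_N=f_{N-1}$. Therefore
\[
\|\mathbf c\|_\infty\le(1+4\rho)\|\mathbf f\|_\infty.
\]
Taking $\mathbf f=\mathbf 0$ shows that the square matrix $\mathbf B$ is invertible. Taking $\mathbf f$ arbitrary gives \eqref{eq:main}, because $1+4\rho\le5\rho\le(N+2)\rho$.
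\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}
\label{app:error}

\begin{proof}
This is Lebesgue's standard argument. Each value of $Tg$ is a convex combination of the $c_i$, so $\|T\|\le1+4\rho$ by Theorem~\ref{thm:main}. If $\sigma$ is a natural spline, then $T\sigma=\sigma$ by uniqueness. Thus $g-Tg=(g-\sigma)-T(g-\sigma)$, and the bound follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}
\label{app:smooth}

\begin{proof}
\emph{The bound \eqref{eq:c1}.} Here $L\le\|g'\|_\infty$, so $|c_i-g(\alpha_i)|\le2h\|g'\|_\infty$ for $-1\le i\le N$. If $B_{i+1,3}(z)\ne0$, then $|z-\alpha_i|\le2h$, and hence $|c_i-g(z)|\le4h\|g'\|_\infty$. The value $Tg(z)$ is a convex combination of these $c_i$.

\emph{The bound \eqref{eq:c2}.} Put $\xi_j=(\alpha_{j-2}+\alpha_{j-1})/2$ for $2\le j\le N$, and set $\xi_1=\xi_2$ and $\xi_{N+1}=\xi_N$. By \eqref{eq:der}, there is a $\sigma\in\mathcal S_{3,\mathbf t}$ with
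\[
\sigma'=\sum_{j=1}^{N+1}g'(\xi_j)B_{j,2}.
\]
The first two coefficients agree, as do the last two, so $\sigma$ is natural by \eqref{eq:der}. The support of $B_{j,2}$ lies within $3h/2$ of $\xi_j$, which gives $\|g'-\sigma'\|_\infty\le\frac32h\|g''\|_\infty$. Apply \eqref{eq:c1} to $g-\sigma$ and use $T\sigma=\sigma$.

\emph{The bound \eqref{eq:c4}.} Let $\lambda$ be the piecewise linear interpolant of $g''$ at the knots, so that $\|g''-\lambda\|_\infty\le h^2\|g^{(4)}\|_\infty/8$. With $x_+=\max\{x,0\}$, define
\[
r(z)=g''(a)\frac{(\alpha_1-z)_+^3}{6h_0}+g''(b)\frac{(z-\alpha_{N-2})_+^3}{6h_{N-2}}.
\]
The two terms are supported on non-overlapping intervals, so $\|r'\|_\infty=E/2$. The function $\lambda-r''$ is continuous and piecewise linear, and it vanishes at $a$ and $b$. It is therefore the second derivative of a natural spline $\sigma$. Put $v=g-\sigma-r$. Then $v''=g''-\lambda$ and
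\[
g-Tg=(v-Tv)+(r-Tr).
\]
Apply \eqref{eq:c2} to $v$ and \eqref{eq:c1} to $r$.
\end{proof}

\end{document}
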